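# Variational Bayesian Stochastic Complexity of Mixture Models on the Full Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe and Watanabe bounded the Variational Bayesian stochastic complexity of mixtures of exponential families. Later work showed that their upper bound has the right leading coefficient when the component parameters lie in a compact set. In this paper, we remove compactness and find that the coefficient can change. If the conjugate prior is bounded by a multiple of Jeffreys' prior, the known coefficient is exact. This covers gaussian mixtures with unknown means and covariances, and gamma mixtures. For Poisson, binomial and multinomial mixtures, we obtain the exact coefficient for all hyperparameters. It has a third phase, in which each redundant component moves to the boundary and takes about $\sqrt n$ data. The results hold in expectation with an error $O(\log\log n)$. This order cannot be improved in general, and the error is $O(1)$ on finite sample spaces.

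## 1 Introduction

Variational Bayesian (VB) learning replaces the posterior distribution of a mixture model by a factorized one [2]. The minimum of its objective function is called the stochastic complexity. It measures the accuracy of the approximation and is used to select the number of components.

Suppose that the learner has $K$ components with $M$ parameters each, that the true distribution has $K_0\le K$ components, and that the Dirichlet hyperparameter is $\phi_0$. Theorem 2 of Watanabe and Watanabe [15] (see also [16][17]) states that the average stochastic complexity satisfies

$$\underline\lambda\log n+E[nH_n(\overline\theta_{vb})]+C_1\le\overline F(n)\le\overline\lambda\log n+C_2,\tag{1}$$

$$\overline\lambda=\frac{MK_0+K_0-1}{2}+(K-K_0)\min\Big\{\phi_0,\frac{M+1}{2}\Big\}.$$

Here $\underline\lambda$ is the same expression with $K_0$ replaced by $1$, and $nH_n(\overline\theta_{vb})$ is a negative log likelihood ratio that is left unevaluated.

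Wang and Yang [14] closed the gap in favor of $\overline\lambda$ for compact parameter sets, under an identifiability inequality. Pham, Le and Ho [9] then analyzed the terms of order one and derived limit laws for the estimator. They assume compactness, second-order identifiability and a square-integrable envelope for the density ratios. Both works find a single transition, at $\phi_0=(M+1)/2$. Compactness, however, excludes the untruncated conjugate priors with which the VB algorithm is usually run. The work of Kaji, Watanabe and Watanabe [7] indicates that this matters: in Bernoulli mixtures, deterministic components make the phase diagram depend on the hyperparameter of the component prior.

In this paper, we allow the full natural parameter space. For every exponential family, we first reduce $\overline F(n)$ to a deterministic minimization problem. We then solve this problem under conditions that cover the gaussian, gamma and Poisson families, and multinomial families with at least $2K_0$ trials. The coefficient of $\log n$ is

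$$\lambda^*=\frac{MK_0+K_0-1}{2}+(K-K_0)\,\omega,\qquad \omega=\min\Big\{\phi_0,\ \frac{2\phi_0+2\kappa+1}{4},\ \frac{M+1}{2}\Big\},\tag{2}$$

where $\kappa\le M/2$ is an explicit exponent of the prior. If $\kappa=M/2$, then $\lambda^*=\overline\lambda$. If $\kappa<M/2$ and $K>K_0$, then $\lambda^*<\overline\lambda$ on an interval of values of $\phi_0$, and the lower bound in (1) can fail.

Section 2 defines the model, and Sections 3 and 4 recall Bayesian and VB learning. Section 5 states and proves the main result. Section 6 discusses its consequences.

## 2 Mixture of Exponential Family

The components are densities

$$c(x|b)=\exp\{b\cdot f(x)+f_0(x)-g(b)\},\qquad b\in B,$$

with respect to a $\sigma$-finite measure. The set $B\subset R^M$ is any nonempty open convex set on which $g$ is finite. The functions $1,f_1,\dots,f_M$ are linearly independent modulo null sets, so $I(b)=\nabla^2g(b)$ is positive definite. The Kullback information from $c(\cdot|b)$ to $c(\cdot|b')$ is

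$$D(b,b')=g(b')-g(b)-\nabla g(b)\cdot(b'-b).$$

The mixture of exponential family (MEF) model is $p_\theta(x)=\sum_{k=1}^Ka_kc(x|b_k)$, where $\theta=\{a_k,b_k\}_{k=1}^K$, $a_k\ge0$ and $\sum_ka_k=1$. Under the prior $\varphi(\theta)$, the weights have the Dirichlet distribution $\mathrm{Dir}(\phi_0,\dots,\phi_0)$ with $\phi_0>0$. Independently, each $b_k$ has the density

$$\varphi(b)\propto\exp\{\xi_0(\nu_0\cdot b-g(b))\},\qquad b\in B,\quad \xi_0>0.\tag{3}$$

Like every log-concave probability density, it satisfies

$$\varphi(b)\le Ce^{-2\epsilon|b|}\quad\text{for some }\epsilon>0.\tag{4}$$

Throughout, $C$ and $c_0$ are positive constants that may change from line to line. They depend only on the model, the prior and the true distribution.

## 3 The Bayesian Learning

Let $X^n=\{x_1,\dots,x_n\}$ be an independent sample from $p_0$, and let $E$ denote expectation under $p_0$. Put

$$H_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{p_0(x_i)}{p_\theta(x_i)},\qquad h(\theta)^2=\int(\sqrt{p_\theta}-\sqrt{p_0})^2.$$

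We will use the relations $Ee^{-nH_n(\theta)}=1$, $Ee^{-nH_n(\theta)/2}=(1-h(\theta)^2/2)^n$ and $\|p_\theta-p_0\|_1\le2h(\theta)$.

The Bayesian stochastic complexity is $F(X^n)=-\log\int e^{-nH_n(\theta)}\varphi(\theta)d\theta$. Its growth is governed by the singularities of the set of true parameters [18]. The effect of $\phi_0$ on the exact posterior is studied in [10].

## 4 The Variational Bayesian Learning

### 4.1 The Variational Bayesian Framework

Let $Y^n$ be the hidden component labels. We write $\langle\cdot\rangle_r$ for the average over $r$ and $\mathrm{KL}$ for the Kullback information. VB learning minimizes

$$\overline F[Q,r]=\Big\langle\log\frac{Q(Y^n)r(\theta)\,p_0(X^n)}{p(X^n,Y^n|\theta)\varphi(\theta)}\Big\rangle_{Q,r}$$

over distributions $Q(Y^n)$ and $r(\theta)$. The infimum is the VB stochastic complexity $\overline F(X^n)$, and $\overline F(n)=E[\overline F(X^n)]$. Each factor can be optimized by Gibbs' inequality,

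$$\mathrm{KL}(r\|\varphi)+\langle u\rangle_r\ge-\log\int e^{-u}\varphi,\tag{5}$$

in which equality holds for $r\propto e^{-u}\varphi$.

### 4.2 Variational Posterior for MEF Model

Fix $Q$, and let $n_k$ be the expected number of data with label $k$. The best $r$ is

$$r=\mathrm{Dir}(n_1+\phi_0,\dots,n_K+\phi_0)\otimes\prod_kr_k,\qquad r_k(b)\propto e^{v_k\cdot b-(n_k+\xi_0)g(b)},\tag{6}$$

for some vectors $v_k$. It is proper whenever the marginal likelihood is finite, hence almost surely.

For a density $r_k$ on $B$ with mean $\overline b_k$, put $\Delta(r_k)=\langle g\rangle_{r_k}-g(\overline b_k)\ge0$. If we fix any $r=\mathrm{Dir}(\alpha)\otimes\prod_kr_k$ and optimize $Q$, the value is

$$\overline F[r]=\mathrm{KL}(r\|\varphi)-\sum_{i=1}^n\log\frac{\sum_k\tilde a_kc(x_i|\overline b_k)}{p_0(x_i)},\qquad \tilde a_k=e^{\langle\log a_k\rangle_r-\Delta(r_k)}.\tag{7}$$

The digamma function satisfies $\log x-1/x\le\psi(x)\le\log x$. Together with Stirling's formula, this gives

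$$\mathrm{KL}(\mathrm{Dir}(\alpha)\|\mathrm{Dir}(\phi_0,\dots,\phi_0))=(K\phi_0-\tfrac12)\log\sum_k\alpha_k+(\tfrac12-\phi_0)\sum_k\log\alpha_k+O(1),\tag{8}$$

uniformly for $\alpha_k\ge\min\{\phi_0,1\}$.

Up to this point we have followed [15]. There, $\mathrm{KL}(r_k\|\varphi)$ is evaluated by the saddle point approximation, whose error need not be uniform on $B$. We use instead the quantity

$$\rho(m,b)=\inf\{\mathrm{KL}(r\|\varphi):\ r\text{ is a density on }B\text{ with mean }b,\ \Delta(r)\le1/m\},\qquad m>0.$$

It is the cost of placing a component at $b$ with the precision of $m$ data. For real $n\ge1$, put $m_k=1+na_k$ and define

$$P_n(\theta)=-\frac12\log n+\sum_{k=1}^KT_k,\qquad T_k=\phi_0\log\frac{n}{m_k}+\frac12\log m_k+\rho(m_k,b_k),\tag{9}$$

$$G(n)=\inf\{P_n(\theta):\ nh(\theta)^2\le1\}.$$

The function $G$ is deterministic. It is an analogue of the index of resolvability of Barron and Cover [3].

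## 5 Main Result

We use the following conditions.

(i) The true distribution is $p_0=\sum_{j=1}^{K_0}a_j^*c(\cdot|b_j^*)$, with $a_j^*>0$, distinct $b_j^*\in B$ and $K_0\le K$.

(ii) The prior is the one in Section 2, and (3) is proper.

(iii) The density $p_0$ is not an $L^1$ limit of mixtures with fewer than $K_0$ components.

The last two conditions are alternatives.

(iv) $\varphi(b)\le C\sqrt{\det I(b)}$ on $B$. In this case we put $\kappa=M/2$.

(v) There are a compact set $B_0\subset B$ and a number $\kappa$ such that, for all $\theta$, $m\ge1$ and $b\in B$,

$$\sum_{k:\,b_k\notin B_0}a_k\le C\|p_\theta-p_0\|_1,\qquad \rho(m,b)\ge\kappa\log m-C.\tag{10}$$

Moreover, for each $m\ge1$ some $b(m)\in B$ satisfies

$$\rho(m,b(m))\le\kappa\log m+C,\qquad\int c(\cdot|b(m))^2/p_0\le C.\tag{11}$$

**Theorem 1 (Main Result)** *Assume (i) and (ii), and let $n$ be sufficiently large.*

*(a) For every exponential family,*

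$$G(n/\log^2n)-C\log\log n\le\overline F(n)\le G(n\log^2n)+C\log\log n.$$

*(b) Assume also (iii), and either (iv) or (v). With $\lambda^*$ given by (2),*

$$\lambda^*\log n-C\log\log n\le\overline F(n)\le\lambda^*\log n+C,\tag{12}$$

*and $E|\overline F(X^n)-\lambda^*\log n|\le C\log\log n$. If the sample space is finite, $\log\log n$ can be replaced by $1$ in both statements.*

*(c) The order $\log\log n$ in (12) is attained. Take the full family of univariate gaussians with unknown mean and variance, $p_0=N(0,1)$, $K=2$ and $\phi_0=3/2$. Then $\lambda^*=5/2$ and $\overline F(n)\le\frac52\log n-c_0\log\log n$.*

The next proposition verifies the conditions for the standard families, for all hyperparameters.

**Proposition 2** *Assume (i) and (ii), and let $B$ be the full natural parameter space.*

*(a) Conditions (iii) and (iv) hold for gaussian components in any dimension, with unknown mean and known or unknown covariance. They also hold for gamma components with unknown rate and known or unknown shape.*

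*(b) Conditions (iii) and (v) hold with*

$$\kappa=\sum_{l=1}^M\min\{\beta_l,\tfrac12\}$$

*in each of the following cases.*

- *A component consists of $M$ independent Poisson variables, and (3) gives their means gamma priors with shapes $\beta_1,\dots,\beta_M$.*
- *A component is multinomial with $M+1$ cells and at least $2K_0$ trials, and (3) gives the cell probabilities the prior $\mathrm{Dir}(\beta_0,\dots,\beta_M)$. The cells are numbered so that $\beta_0$ is largest.*

The three entries of $\omega$ in (2) are the costs of a redundant component that holds about $1$, $\sqrt n$ and $n$ data. The middle entry is strictly smallest exactly when

$$\kappa+\tfrac12<\phi_0<M+\tfrac12-\kappa.\tag{13}$$

For example, take binomial components with two trials, $K_0=1$, $K=2$, $\phi_0=1$ and $\beta_0=\beta_1=1/10$. Theorem 1 gives $\overline F(n)=1.3\log n+O(1)$. The assumptions of [15] hold here, $\underline\lambda=\overline\lambda=1.5$, and $E[nH_n(\overline\theta_{vb})]$ is bounded below by (21) below. Thus the lower bound in (1) is false without a further condition on the prior.

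The proof rests on three lemmas. The first evaluates $\rho$. The second identifies $\overline F(X^n)$ with a penalized likelihood, up to a constant that does not depend on the sample. The third bounds the likelihood ratio without any identifiability assumption.

### 5.1 The Cost of One Component

**Lemma 3** *Put $W(m,b)=\int e^{-mD(b,b')}\varphi(b')db'$.*

*(a) For $s\ge1$, $\ 0\le\rho(m,b)\le\rho(sm,b)\le\rho(m,b)+M\log s$.*

*(b) $\rho(m,b)\ge-1-\log W(m,b)$.*

*(c) $\rho(m,b)=\frac M2\log m+O(1)$, uniformly for $m\ge1$ and $b$ in a compact subset of $B$.*

*(d) Under (iv), $\rho(m,b)\ge\frac M2\log m-C$ for all $m\ge1$ and $b\in B$.*

*(e) If $r(b)\propto e^{v\cdot b-\gamma g(b)}$ is a probability density on $B$ and $\gamma>0$, then $\Delta(r)\le M/\gamma$.*

**(Proof)** If $r$ has mean $b$, then (3) gives

$$\mathrm{KL}(r\|\varphi)=\int r\log r-\log\varphi(b)+\xi_0\Delta(r).\tag{14}$$

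(a) Only the last inequality needs proof. Contract $r$ about its mean by the factor $1/s$. By convexity of $g$, the new value of $\Delta$ is at most $\Delta(r)/s$. The term $\int r\log r$ increases by $M\log s$. Now apply (14).

(b) If $r$ has mean $b$, then $\langle D(b,\cdot)\rangle_r=\Delta(r)$. Apply (5) with $u=mD(b,\cdot)$.

(c) For the upper bound, apply (14) to the uniform density on the ball of radius $c_0/\sqrt m$ about $b$. For the lower bound, convexity and $I>0$ give $D(b,b')\ge c_0\min\{|b-b'|^2,1\}$. Since $\varphi$ is bounded, $W\le Cm^{-M/2}+e^{-c_0m}$, and (b) applies.

(d) We use the reverse log-Sobolev inequality of [1], in the form of [4, Theorem 1]. It states that every log-concave probability density $r=e^{-w}$ on $R^M$ satisfies

$$\int r\log r\ge\tfrac12\langle\log\det\nabla^2w\rangle_r-\tfrac M2\log(2\pi e).$$

Take $r\propto e^{-mD(b,\cdot)}\varphi$, for which $\nabla^2w=(m+\xi_0)I$. By the equality case of (5),

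$$-\log W\ge\mathrm{KL}(r\|\varphi)\ge\frac M2\log\frac{m+\xi_0}{2\pi e}-\Big\langle\log\frac{\varphi}{\sqrt{\det I}}\Big\rangle_r.$$

Condition (iv) and part (b) finish the proof.

(e) This is a standard property of log-concave densities. Let $r=e^{-w}$ have mean $z$. For $0<s<1$, convexity and Jensen's inequality give

$$s^{-M}\ge\int_Be^{-w(sb+(1-s)z)}db\ge\big\langle e^{(1-s)(w-w(z))}\big\rangle_r\ge e^{(1-s)\gamma\Delta(r)}.$$

Take logarithms, divide by $1-s$ and let $s\to1$. **(Q.E.D.)**

### 5.2 Reduction to a Penalized Likelihood

Put

$$L_n(\theta)=nH_n(\theta)+P_n(\theta),\qquad U=\int e^{\epsilon\sum_k|b_k|-nH_n(\theta)}\varphi(\theta)d\theta.$$

By (4) and Fubini's theorem, $EU\le C$.

**Lemma 4** *Almost surely, $|\overline F(X^n)-\inf_\theta L_n(\theta)|\le C$, and every $\theta$ satisfies*

$$L_n(\theta)\ge\epsilon\sum_k|b_k|-\log U-C.\tag{15}$$

**(Proof)** Let $r$ have the form (6), and let $\overline\theta=\{\overline a_k,\overline b_k\}$ be its mean. The ratios between $n_k+\phi_0$, $n_k+\xi_0$ and $m_k=1+n\overline a_k$ are bounded above and below. Lemma 3(e) and (a) therefore give $\mathrm{KL}(r_k\|\varphi)\ge\rho(m_k,\overline b_k)-C$. Jensen's inequality gives $\tilde a_k\le\overline a_k$. By (7) and (8),

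$$\overline F[r]\ge L_n(\overline\theta)-C.\tag{16}$$

Since $Q$ in (6) was arbitrary, $\overline F(X^n)\ge\inf L_n-C$.

Conversely, let $\theta$ be given, with $m_k=1+na_k$. Take $\alpha_k=m_k+1$. Choose $r_k$ with mean $b_k$, $\Delta(r_k)\le1/m_k$ and $\mathrm{KL}(r_k\|\varphi)\le\rho(m_k,b_k)+1$. Using $xe^{-1/x}\ge x-1$ twice, we get

$$\tilde a_k\ge\frac{\alpha_ke^{-1/\alpha_k}e^{-1/m_k}}{n+2K}\ge\frac{n}{n+2K}\,a_k.$$

Thus (7) and (8) give $\overline F(X^n)\le\overline F[r]\le L_n(\theta)+C$.

For this same $r$, we have $\tilde a_kc(x|b_k)=\exp\langle\log a_k'c(x|b_k')\rangle_r$, where the average is over $\theta'=\{a_k',b_k'\}$. Convexity of $\log\sum_ke^{z_k}$, followed by (5), gives

$$\overline F[r]\ge\mathrm{KL}(r\|\varphi)+\langle nH_n\rangle_r\ge\epsilon\sum_k\langle|b_k'|\rangle_r-\log U.$$

Since $\langle|b_k'|\rangle_r\ge|b_k|$, this proves (15). **(Q.E.D.)**

### 5.3 The Likelihood Ratio

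Let $R=\log^2n$ and $\Theta_n=\{\theta:\max_k|b_k|\le R\}$. Parameters in $\Theta_n$ may come arbitrarily close to the boundary of $B$, and $p_\theta/p_0$ need not be square integrable.

**Lemma 5** *For large $n$, with probability at least $1-C/\log n$,*

$$nH_n(\theta)\ge\frac n{16}h(\theta)^2-C\log\log n\qquad\text{for all }\theta\in\Theta_n.$$

The use of $(p_\theta+p_0)/2$ and of Hellinger shells below is standard [12], and local entropy bounds for location mixtures are given in [5]. To treat all exponential families, we construct an envelope by polynomial approximation.

**(Proof)** Let $\|\cdot\|$ be the norm of $L^2(p_0)$, and put $u_\theta=\sqrt{(p_\theta+p_0)/(2p_0)}-1$. Elementary calculations give

$$1+u_\theta\ge2^{-1/2},\qquad Eu_\theta=-\tfrac12\|u_\theta\|^2,\qquad \tfrac14h(\theta)\le\|u_\theta\|<1,\qquad \frac{p_\theta}{p_0}\le(1+u_\theta)^4.\tag{17}$$

*Step 1: polynomial approximation.* Since $B$ is open, $|f(x)|$ has an exponential moment under $p_0$. Choose a cube $[-C\log n,C\log n]^M$ whose preimage $\Omega$ under $f$ has probability at least $1-n^{-2}$.

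As a function of $t=f(x)$, we have $1+u_\theta=\sqrt{S_1(t)/S_0(t)}$. Here $S_0(t)=\sum_ja_j^*e^{b_j^*\cdot t-g(b_j^*)}$, and $S_1$ is the corresponding sum for $(p_\theta+p_0)/2$. For large $n$, both are nonnegative combinations of at most $K+K_0$ functions $e^{b\cdot t}$ with $|b|\le R$. Convexity gives $g(b)\ge-C(1+|b|)$, so $1+u_\theta\le e^{C\log^3n}$ on the cube.

For a complex vector $z$ with $|z|\le1/R$, the ratio $S_j(t+z)/S_j(t)$ is a convex combination of numbers $e^{b\cdot z}$. Its modulus is at most $e$, and its real part is at least $e^{-1}\cos1$. Hence $u_\theta$ extends holomorphically to the ball of radius $1/R$ about each point of the cube, and it is bounded there by $e^{C\log^3n}$.

Divide the cube into at most $(C\log^3n)^M$ cells of diameter at most $1/(2R)$, and expand $u_\theta$ about a point of each cell. By Cauchy's estimate on complex lines, the homogeneous term of degree $j$ is at most $2^{-j}e^{C\log^3n}$ on the cell. Truncating at degree $C\log^3n$ leaves an error of at most $n^{-2}$.

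Thus each $u_\theta1_\Omega$ with $\theta\in\Theta_n$ is uniformly within $n^{-2}$ of one linear space $\mathcal V$ of piecewise polynomials in $f(x)$. Its dimension in $L^2(p_0)$ is $d\le(\log n)^C$.

*Step 2: an envelope.* Let $\Phi=(\Phi_1,\dots,\Phi_d)$ be an orthonormal basis of $\mathcal V$, and put $\Psi=1+|\Phi|$. Then $\|\Psi\|^2\le4d$. Outside a single null set, each $v\in\mathcal V$ is the inner product of $\Phi$ with a vector of length $\|v\|$.

Suppose that $\zeta$ is uniformly within $2n^{-2}$ of some $v\in\mathcal V$, and that $\|\zeta\|\le\delta$ with $\delta\ge n^{-2}$. Then $\|v\|\le3\delta$, and so

$$|\zeta|\le3\delta\Psi,\qquad\Big|\sum_i(\zeta(x_i)-E\zeta)\Big|\le3\delta\Big|\sum_i(\Phi(x_i)-E\Phi)\Big|+\frac4n.\tag{18}$$

This applies to the functions $u_\theta1_\Omega$ and to their differences.

*Step 3: finite nets.* We use two known facts.

- A family of sets defined by one first-order formula over the real field with exponentiation is a Vapnik–Chervonenkis (VC) class [8][19].
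- If the subgraphs of a class of functions with envelope $\mathcal F$ form a VC class, then for $0<\eta<1$ its $L^2(p_0)$ covering number at radius $\eta\|\mathcal F\|$ is at most $(C/\eta)^V$. Here $C$ and $V$ depend only on the VC index [13, Theorem 2.6.7].

Regard the coefficients and exponents of $S_0,S_1$ and the size of the cube as parameters of the formula. The first fact then bounds the VC index of $\{u_\theta1_\Omega\}$ independently of $n$.

For $s=1,\dots,n$, let shell $s$ consist of the $u_\theta$ with $\theta\in\Theta_n$ and $s-1\le n\|u_\theta\|^2<s$. By (18), it has the envelope $3\sqrt{s/n}\,\Psi$ on $\Omega$. Put

$$\delta_s=\frac1{d\sqrt{sn}\,\log n}\ge n^{-2}.$$

By the second fact, the shell contains a net of $N_s\le(s\log n)^C$ elements such that each $u_\theta$ in the shell has a net point $u'$ with $\|(u_\theta-u')1_\Omega\|\le\delta_s$.

*Step 4: the bound.* By (17), a net point of shell $s$ satisfies $E\prod_i(1+u'(x_i))\le e^{-(s-1)/2}$. By Markov's inequality and a union bound, the following hold with probability at least $1-C/\log n$. All $x_i$ lie in $\Omega$,

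$$\Big|\sum_i(\Phi(x_i)-E\Phi)\Big|^2\le nd\log n,\qquad\sum_i\Psi(x_i)^2\le4nd\log n,$$

and every net point $u'$ of every shell $s$ satisfies

$$\sum_i\log(1+u'(x_i))\le-\frac{s-1}2+\log(s^2N_s\log n).$$

On this event, take $u_\theta$ in shell $s$, let $u'$ be its net point, and put $\zeta=(u_\theta-u')1_\Omega$. On $\Omega$,

$$\log(1+u_\theta)-\log(1+u')\le\frac{\zeta}{1+u'}\le\zeta+\sqrt2\,|\zeta u'|.$$

By (18),

$$\sum_i|\zeta u'|(x_i)\le9\delta_s\sqrt{s/n}\cdot4nd\log n=36,\qquad \sum_i(\zeta(x_i)-E\zeta)\le7.$$

Both functions lie in the same shell, so (17) and the Cauchy–Schwarz inequality give $nE\zeta\le\frac12+2n\Pr(\Omega^c)^{1/2}\le\frac52$. Therefore

$$nH_n(\theta)\ge-4\sum_i\log(1+u_\theta(x_i))\ge2s-C\log s-C\log\log n\ge s-C\log\log n.$$

Finally, $s\ge nh(\theta)^2/16$ by (17). **(Q.E.D.)**

### 5.4 Proof of Theorem 1

**(Upper bound in (b))** Consider two parameters with $p_\theta=p_0$. The first adds $K-K_0$ components of weight zero to the true mixture. The second splits one true component into $K-K_0+1$ equal copies. By Lemma 3(c), a component of weight zero has $T_k=\phi_0\log n+O(1)$, and one of fixed positive weight has $T_k=\frac{M+1}2\log n+O(1)$. Since $H_n=h=0$ at both parameters, Lemma 4 gives

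$$G(n),\ \ \inf_\theta L_n(\theta),\ \ \overline F(X^n)\ \le\ \overline\lambda\log n+C\quad\text{almost surely}.\tag{19}$$

Under (iv), $\lambda^*=\overline\lambda$, and this is the required bound.

Under (v), consider a third parameter. Give each redundant component the weight $n^{-1/2}$ and the location $b(m)$, where $m=1+\sqrt n$. Multiply the true weights by $1-\eta$, where $\eta=(K-K_0)/\sqrt n$. By (11), each redundant component has

$$T_k\le\tfrac12(\phi_0+\tfrac12+\kappa)\log n+C.$$

We have $p_\theta/p_0=1+z$ with $z=\eta(c(\cdot|b(m))/p_0-1)$, so $Ez=0$ and $z\ge-\frac12$ for large $n$. The inequality $-\log(1+z)\le-z+z^2$ and (11) give $E[nH_n(\theta)]\le Cn\eta^2\le C$. Lemma 4 and (19) now give $\overline F(n)\le\lambda^*\log n+C$.

**(A lower bound common to (a) and (b))** Put

$$A_n=\inf_\theta\{nh(\theta)^2/16+P_n(\theta)\}\le\overline\lambda\log n+C.$$

Let $\mathcal E$ be the event that $U\le n$ and that the bound of Lemma 5 holds. Then $\Pr(\mathcal E^c)\le C/\log n$.

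On $\mathcal E$, (15) gives $L_n\ge\epsilon\log^2n-\log n-C$ outside $\Theta_n$. By (19), such parameters do not affect $\inf L_n$. Hence $\overline F(X^n)\ge A_n-C\log\log n$ on $\mathcal E$. On $\mathcal E^c$, Lemma 4 still gives $\overline F(X^n)\ge-U-C$. Writing $[\cdot]_+$ for the positive part, we obtain

$$E[A_n-\overline F(X^n)]_+\le C\log\log n+C\Pr(\mathcal E^c)\log n+EU\le C\log\log n.\tag{20}$$

If the sample space is finite, let $\hat p$ be the empirical distribution. The Kullback information dominates the squared Hellinger distance, so the triangle inequality gives, for all $\theta$,

$$H_n(\theta)=\mathrm{KL}(\hat p\|p_\theta)-\mathrm{KL}(\hat p\|p_0)\ge\tfrac12h(\theta)^2-2\,\mathrm{KL}(\hat p\|p_0).\tag{21}$$

The quantity $n\mathrm{KL}(\hat p\|p_0)$ is at most Pearson's statistic, which has bounded mean. By Lemma 4, the left side of (20) is bounded in this case.

**(Proof of (a))** We have $P_n\ge-\frac12\log n-C$ by (9), and $|P_n-P_{n'}|\le C|\log(n/n')|$ by Lemma 3(a). For large $n$, parameters with $nh^2>\log^2n$ therefore do not affect $A_n$. It follows that $A_n\ge G(n/\log^2n)-C\log\log n$, and (20) gives the lower bound.

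For the upper bound, put $n'=n\log^2n$. Choose $\theta$ with $n'h(\theta)^2\le1$ and $P_{n'}(\theta)\le G(n')+1$. Then

$$E(1-e^{-nH_n(\theta)/2})^2=2-2(1-h(\theta)^2/2)^n\le1/\log^2n.$$

So $nH_n(\theta)\le1$ outside an event of probability at most $C/\log^2n$. Use (19) on that event and Lemma 4 on its complement.

**(Lower bound in (b))** We show that $A_n\ge\lambda^*\log n-C$. Under (iv), put $B_0=B$. Then in both cases the first inequality of (10) holds, and $\rho(m,b)\ge\frac M2\log m-C$ on $B_0$ by Lemma 3(c) or (d).

There are $a_*,h_*>0$ such that every $\theta$ with $h(\theta)<h_*$ has at least $K_0$ components with $a_k\ge a_*$ and $b_k\in B_0$. Indeed, the other components have total weight at most $Ka_*+Ch_*$, which is less than one for small $a_*,h_*$. Deleting them and renormalizing gives a mixture within $2h_*+2(Ka_*+Ch_*)$ of $p_0$ in $L^1$. By (iii), this mixture has at least $K_0$ components if $a_*$ and $h_*$ are small enough.

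Parameters with $h\ge h_*$ do not affect $A_n$ for large $n$. For any other parameter, select $K_0$ components as above. Each has $T_k\ge\frac{M+1}2\log n-C$.

For a remaining component with $b_k\in B_0$, the range $1\le m_k\le n+1$ gives

$$T_k\ge\phi_0\log n+\Big(\frac{M+1}2-\phi_0\Big)\log m_k-C\ge\min\Big\{\phi_0,\frac{M+1}2\Big\}\log n-C.\tag{22}$$

For a remaining component with $b_k\notin B_0$, (10) gives $1\le m_k\le1+Cnh\le C\sqrt n\,(2+\sqrt n\,h)$. Therefore

$$T_k\ge\phi_0\log n+(\kappa+\tfrac12-\phi_0)\log m_k-C\ge\omega\log n-C\log(2+\sqrt n\,h).\tag{23}$$

Summing over the components,

$$\frac{nh^2}{16}+P_n(\theta)\ge\lambda^*\log n+\frac{nh^2}{16}-C\log(2+\sqrt n\,h)\ge\lambda^*\log n-C.\tag{24}$$

Put $Z=\overline F(X^n)-\lambda^*\log n$. By (20), $E[-Z]_+\le C\log\log n$, and $E[-Z]_+\le C$ on a finite sample space. We have already shown that $EZ\le C$. Since $E|Z|=EZ+2E[-Z]_+$, part (b) follows.

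**(Proof of (c))** As in Hartigan's argument [6], we construct many nearly orthogonal alternatives. Here their natural parameters must also stay in a compact set, so that the prior does not penalize them.

Put $\tau=(\log n)^{1/5}$, $J=\lfloor\sqrt\tau\rfloor$ and $\eta^2=(\log J)/(2n)$. For $1\le j\le J$, let $q_j$ be the density of $N(j\tau^{3/2},\tau^2)$, and put $s_j=\sqrt{q_j/p_0}$ and $e_j=Es_j$. Gaussian integration gives

$$Es_j^2=1,\qquad Es_js_l\le e^{-\tau/8}\quad(j\ne l),\qquad0<e_j\le\sqrt{2/\tau}.$$

With $f(x)=(x,x^2)$, the density $s_jp_0/e_j$ is gaussian with natural parameter

$$\Big(\frac j{2\sqrt\tau},\,-\frac14-\frac1{4\tau^2}\Big)\in[0,\tfrac12]\times[-\tfrac12,-\tfrac14].$$

Thus $p_{\theta_j}=p_0\{1+\eta(s_j-e_j)\}$ is a two-component mixture. Since $\phi_0=(M+1)/2$, the terms in $\log m_k$ cancel in (9), and Lemma 3(c) gives $P_n(\theta_j)\le\frac52\log n+C$.

Let $\Lambda_j=e^{-nH_n(\theta_j)}$. Then $E\Lambda_j=1$ and

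$$E\Lambda_j\Lambda_l=\{1+\eta^2(Es_js_l-e_je_l)\}^n\le J^{Es_js_l/2}.$$

The variance of $J^{-1}\sum_j\Lambda_j$ is therefore at most $J^{-1/2}+J^{e^{-\tau/8}/2}-1$, which tends to zero.

On $\{|x|\le2\tau^2\}$ we have $s_j\le e^{\tau^4}=n^{o(1)}$, so $\eta|s_j-e_j|\le1$ there. This set has $q_j$-probability tending to one, uniformly in $j$. Since $(\sqrt{1+z}-1)^2\ge z^2/6$ for $|z|\le1$, and $e_j\to0$, we get $h(\theta_j)^2\ge\eta^2/8$ for large $n$. Hence $E\sqrt{\Lambda_j}\le J^{-1/32}$.

By Chebyshev's and Markov's inequalities, with probability tending to one,

$$\frac12\le\frac1J\sum_j\Lambda_j\le\max_j\sqrt{\Lambda_j}\cdot\frac1J\sum_j\sqrt{\Lambda_j}\le J^{-1/64}\max_j\sqrt{\Lambda_j}.$$

On this event $\min_jnH_n(\theta_j)\le-\frac1{32}\log J+\log4$, where $\log J\sim\frac1{10}\log\log n$. Use Lemma 4 on this event and (19) on its complement. **(Q.E.D.)**

### 5.5 Proof of Proposition 2

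(a) For gaussians with known covariance, $\det I$ is constant. For gaussians on $R^N$ with unknown covariance $\Sigma$, it is a constant times $(\det\Sigma)^{N+2}$. For the gamma family with shape $s$ and rate $v$, it is $s/v^2$ if $s$ is known, and $(s\psi'(s)-1)/v^2\ge1/(2sv^2)$ otherwise. In each case $\det I(b)\ge c_0(1+|b|)^{-C}$, so (4) implies (iv).

For (iii), we claim that every sequence in $B$ has a subsequence along which either $b$ converges in $B$, or $c(x|b)\to0$ almost everywhere. If $b$ tends to a boundary point, then $g(b)\to\infty$ by Fatou's lemma, and the claim follows.

Suppose instead that $|b|\to\infty$ and $b/|b|\to e$. The level sets of $e\cdot f$ are null. So for almost every $x$ there is a set $A$ of positive measure on which $f$ is bounded and $\inf_Ae\cdot f>e\cdot f(x)$. Then

$$1\ge c(x|b)\int_Ae^{b\cdot(f(y)-f(x))+f_0(y)-f_0(x)}dy,$$

and the integral tends to infinity. This proves the claim.

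Passing to subsequences, an $L^1$ limit of mixtures with fewer than $K_0$ components is again such a mixture. Finite gaussian and gamma mixtures determine their mixing distributions [11][20], so this limit is not $p_0$.

(b) Let $\pi_l$ denote the Poisson means or the cell probabilities. For $1\le l\le M$, put $z_l=e^{-\pi_l/(2K_0)}$ in the Poisson case and $z_l=\pi_l$ in the multinomial case. The map $b\mapsto z(b)$ is a homeomorphism onto an open subset of $(0,1)^M$.

Every polynomial $q(z)$ of degree at most $2K_0$ is the mean under $c(\cdot|b)$ of a bounded function of $x$. For the multinomial, use factorial moments. For the Poisson, $(1-j/(2K_0))^{x_l}$ has mean $z_l^j$ for $0\le j\le2K_0$. Hence every finite mixture satisfies

$$\Big|\sum_ka_kq(z(b_k))-\sum_ja_j^*q(z(b_j^*))\Big|\le C_q\|p_\theta-p_0\|_1.\tag{25}$$

Taking $q=\prod_j|z-z(b_j^*)|^2$ gives the first inequality of (10), with $B_0$ any compact neighborhood of the true points.

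Suppose that mixtures with $K_0-1$ components converged to $p_0$. Along a subsequence, each $z(b_k)$ has a limit $\tilde z_k\in[0,1]^M$. For $q=\prod_k|z-\tilde z_k|^2$, the first sum in (25) tends to zero while the second is positive. This contradiction proves (iii).

Next, both families satisfy $D(b,b')\ge\sum_l(\sqrt{\pi_l}-\sqrt{\pi_l'})^2$. Uniformly in $y_0\ge0$ and $m\ge1$,

$$\int_0^\infty y^{2\beta-1}e^{-\xi_0y^2-m(y-y_0)^2}dy\le Cm^{-\min\{\beta,1/2\}}.$$

For $\beta\ge1/2$ this holds because $y^{2\beta-1}e^{-\xi_0y^2}$ is bounded. For $\beta<1/2$, split the integral at $m^{-1/2}$.

The substitution $y=\sqrt{\pi_l'}$ now gives $W(m,b)\le Cm^{-\kappa}$ in the Poisson case. In the multinomial case, consider the region where $\pi_j'$ is largest, and use the other $M$ probabilities as coordinates. The factor $(\pi_j')^{\beta_j-1}$ is bounded there, so the region contributes at most $C\prod_{l\ne j}m^{-\min\{\beta_l,1/2\}}\le Cm^{-\kappa}$. Lemma 3(b) gives the second inequality of (10).

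Finally, use the natural parameters $b^{(l)}=\log\pi_l$ or $b^{(l)}=\log(\pi_l/\pi_0)$. Let the $l$th coordinate of $b(m)$ be $-\log m$ if $\beta_l<1/2$, and $0$ otherwise. Let $r$ be uniform on the box about $b(m)$ whose half-widths are $c_0$ in coordinates of the first kind and $c_0/\sqrt m$ in the others.

On this box $g$ is bounded and $I_{ll}(b)\le Ce^{b^{(l)}}$. So $\Delta(r)\le1/m$ for small $c_0$. Also $\log\varphi(b)=\sum_{l=1}^M\beta_lb^{(l)}+O(1)$ there, and (14) gives $\rho(m,b(m))\le\kappa\log m+C$. The second part of (11) follows from $c(x|b(m))\le Cc(x|0)$, $p_0\ge a_1^*c(\cdot|b_1^*)$ and the finiteness of $g$ on $R^M$. **(Q.E.D.)**

## 6 Discussion and Conclusion

We have determined the leading coefficient of the VB stochastic complexity without truncating the parameter space, with a remainder whose order is optimal in general.

First, we compare the result with the compact theory. If $B$ is bounded and its closure lies in the interior of the natural parameter space, then (iv) holds automatically. Multiplying the prior by a factor bounded above and below changes $\overline F(X^n)$ by $O(1)$. Theorem 1 therefore recovers the coefficient of [14] on such sets, in expectation and with (iii) as the only identifiability requirement. Under the assumptions of [9], the limit laws given there are finer than (12). Theorem 1(c) shows, however, that a bounded remainder is already impossible for gaussians with unknown variance.

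Second, the proof shows what the VB solution does in the new phase. Assume (i)–(iii), (v) and (13), and let $\overline\theta$ be the mean of a minimizing variational posterior. At the third parameter of Section 5.4, $E[nH_n]\le C$ and $Ee^{-nH_n}=1$, so $nH_n$ is bounded in probability. By (15), (16) and Lemma 5, with probability tending to one,

$$nh(\overline\theta)^2/16+P_n(\overline\theta)\le\lambda^*\log n+C\log\log n.$$

By (22)–(24), $nh(\overline\theta)^2\le C\log\log n$, and each of the $K-K_0$ redundant components has $T_k\le\omega\log n+C\log\log n$. Since $\omega<\min\{\phi_0,(M+1)/2\}$, (22) shows that these components lie outside any fixed compact set. Then (23) and the bound on $m_k$ preceding it give

$$\log n_k=\tfrac12\log n+O(\log\log n).$$

The redundant components are thus neither emptied nor merged with true ones. In the compact setting of [9], weights of order $n^{-1/2}$ away from the true components can be selected only at the critical value of $\phi_0$. Here they occur, up to logarithmic factors, on the whole interval (13). For univariate Poisson mixtures with the uniform prior $\phi_0=1$, this happens exactly when the shape of the gamma prior is below $1/2$.

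Lastly, consider model selection under the conditions of Theorem 1(b). The coefficient $\lambda^*$ is strictly increasing in $K\ge K_0$. For $K<K_0$, (iii) bounds $h$ away from zero. Lemmas 4 and 5 do not use $K\ge K_0$, and they then give $\overline F(X^n)\ge c_0\log^2n$ on $\mathcal E$. Hence minimizing $\overline F(X^n)$ over a fixed finite range containing $K_0$ selects $K_0$ with probability tending to one. This includes gaussian mixtures with unknown covariances, whose likelihood is unbounded.

Two questions remain open. We have not determined when the remainder is bounded away from the transition points on infinite sample spaces. We have also not evaluated $G$ when both (iv) and (v) fail, as they can for the Bernoulli mixtures of [7].
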